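# Minimax rates for tensor factorization with dependency under every fixed or i.i.d. sampling design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor factorization with dependency (TFD) models binary and ordinal ratings through a logistic link and shared latent factors. Its known convergence rates require bounded factors, and the ordinal rate carries a logarithmic factor. For independent ratings and a given rank $R$, we determine the minimax risk of this model up to universal constants, for every fixed design and every i.i.d. sampling distribution. With $N$ ratings on $L$ levels, the risk in design-weighted squared Hellinger distance is of order $\min(1,\gamma_\mu/N)$. Here $\gamma_\mu=L+\sum_v\min(R,d_v)$, and $d_v$ is an effective degree of the user, item or context $v$. The factors may be arbitrarily large and the unknown cutoffs arbitrarily close. The upper bounds are oracle inequalities with exponential tails, and they do not require knowledge of the sampling distribution. We also give a rank-four example in which unconstrained, unpenalized maximum likelihood loses a logarithmic factor. We do not claim that our estimators are efficiently computable.

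**MSC2020 subject classifications:** Primary 62C20, 62H25; secondary 62G05.

**Keywords and phrases:** Context-aware recommender system, Hellinger distance, minimax rate, ordinal tensor, $\rho$-estimation.

## 1. Introduction

A context-aware recommender system predicts how a user will rate an item in a given context. Its data form a third-order tensor whose entries are discrete and mostly missing. The observed entries are also spread unevenly, since a few users rate many items and many users rate only a few.

Zhang, Yuan and Qu [18] introduced tensor factorization with dependency (TFD) for such data. In their model, the user-item and item-context interactions share the item's latent factor. Their theory assumes bounded factors and a suitably small penalty. For binary ratings, their Theorem 1 gives the rate $N^{-1/2}$ for the rating probabilities, with a constant whose dependence on the dimensions is not specified. For ordinal ratings, their Theorem 3 gives the squared Hellinger rate

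$$
\frac{\gamma}{N}\log\frac{LN}{\sqrt{n_1n_2n_3\gamma}},\qquad \gamma=(n_1+n_2+n_3)R+L. \tag{1}
$$

Here the tensor has size $n_1\times n_2\times n_3$, the rank is $R$, there are $L$ levels, and $N$ ratings are observed.

Other results on discrete low-rank data also depend on the size of the signal. For matrices, Davenport et al. [7] obtain a slow rate under a nuclear norm bound. Klopp et al. [13] obtain a fast rate with a logarithmic factor, for bounded entries and regular sampling. For fully observed tensors, Wang and Li [17] and Lee and Wang [14] obtain the optimal order in the dimension at fixed rank, with constants that depend on an entrywise bound. The recent theory of Huang and Gu [11] uses conditions on the sampling, the signal strength and the curvature of the link. Design-specific minimax bounds are available for real-valued additive and rank-one matrices [6].

The closest result without a bound on the signal is due to Baraud and Chen [4]. For regression in a one-parameter exponential family over a VC-subgraph class of dimension $V$, they obtain the squared Hellinger rate $(V/N)\{1+\log_+(N/V)\}$ under any design. This covers binary TFD with $V=O(\gamma)$, but not ordinal ratings with unknown cutoffs. The same logarithm is unavoidable for the worst-case likelihood ratio statistic, even in linear logistic regression [5].

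In this paper, we show that the minimax rate of TFD contains no logarithm, and we identify it design by design. The result improves on earlier work in three ways. First, its constants do not depend on the size of the factors, the spacing of the cutoffs, the rank or the number of levels. Second, it replaces $\gamma$ by an explicit quantity $\gamma_\mu\le\gamma$, with a matching lower bound for each individual design. Third, the upper bounds hold as oracle inequalities when the model is misspecified. We also show that unpenalized maximum likelihood can miss this rate.

Our estimator is the $\rho$-estimator of Baraud, Birgé and Sart [2, 3]. For random designs we combine three copies of it, following the majority-of-three idea of [1] and using the theorem of Rawal and Zhivotovskiy [15]. The main new tools are a local entropy bound for *saturated* polynomial maps and two lemmas that reduce the proportional odds model to polynomial inequalities. Covering numbers of polynomial images without saturation are studied in [19].

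Section 2 fixes the notation, and Section 3 defines $\gamma_\mu$ and the estimators. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Background and notation

Write $[n]=\{1,\dots,n\}$ and $\mathcal I=[n_1]\times[n_2]\times[n_3]$, and fix integers $R\ge1$ and $L\ge2$. A parameter $\Theta$ consists of factors $\boldsymbol a_i,\boldsymbol b_j,\boldsymbol c_k\in\mathbb R^R$ and cutoffs $-\infty=\alpha_0<\alpha_1<\dots<\alpha_L=\infty$. At the entry $x=(i,j,k)$, the TFD model gives level $l\in[L]$ the probability

$$
p^\Theta_x(l)=f(\alpha_l-\theta_x)-f(\alpha_{l-1}-\theta_x),\qquad
\theta_x=\langle \boldsymbol a_i,\boldsymbol b_j\rangle+\langle \boldsymbol b_j,\boldsymbol c_k\rangle, \tag{2}
$$

where $f(s)=e^s/(1+e^s)$. Let $\mathcal S$ be the set of all such parameters. The *binary model* is the case $L=2$ with $\alpha_1=0$.

We observe $(x_t,Y_t)$ for $t\in[N]$. In a *fixed design*, the entries $x_t$ are deterministic and may repeat. In a *random design*, they are i.i.d. from a distribution $\Pi$ on $\mathcal I$. Throughout, the ratings are independent given the design, and $Y_t$ has distribution $p^*_{x_t}$. The array $p^*$ need not have the form (2).

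Let $\mu_x$ be the expected number of observations of entry $x$. Thus $\mu_x$ is a count in a fixed design and equals $N\Pi(x)$ in a random design. For probability vectors, and for arrays of them, define

$$
h^2(p_x,q_x)=\frac12\sum_{l=1}^L\left(\sqrt{p_x(l)}-\sqrt{q_x(l)}\right)^2,\qquad
h_\mu^2(p,q)=\frac1N\sum_{x\in\mathcal I}\mu_x\,h^2(p_x,q_x).
$$

In a fixed design, $h_\mu$ is the metric of [18, Theorem 3] up to a factor $\sqrt2$. In a random design, it measures the prediction error at a new entry drawn from $\Pi$.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $A\asymp B$ when $cB\le A\le CB$.

## 3. General methodology

### 3.1. Effective number of parameters

Form a graph whose vertices are the users, items and contexts. Each entry $(i,j,k)$ has two edges, the user-item edge $ij$ and the item-context edge $jk$. Let $\mu_e$ be the sum of $\mu_x$ over the entries having the edge $e$. Define

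$$
d_v=\sum_{e\ni v}\min(1,\mu_e),\qquad \gamma_\mu=L+\sum_v\min(R,d_v). \tag{3}
$$

In a fixed design, $d_v$ is the number of distinct observed edges at $v$. A user who has rated two items therefore contributes at most two to $\gamma_\mu$, whatever the rank. We always have $\gamma_\mu\le\gamma$.

### 3.2. Estimation

Let $\mathcal M$ be any nonempty subset of $\mathcal S$, such as $\mathcal S$ itself or the binary model. Following [2], put $\psi(z)=(z-1)/(z+1)$ and

$$
T(\Theta,\Theta')=\sum_{t=1}^N\psi\left(\sqrt{p^{\Theta'}_{x_t}(Y_t)\big/p^{\Theta}_{x_t}(Y_t)}\right).
$$

Note that $T(\Theta,\Theta')=-T(\Theta',\Theta)$. By any fixed rule, choose $\hat\Theta\in\mathcal M$ such that

$$
\sup_{\Theta'\in\mathcal M}T(\hat\Theta,\Theta')\le\inf_{\Theta\in\mathcal M}\sup_{\Theta'\in\mathcal M}T(\Theta,\Theta')+1. \tag{4}
$$

For a random design with $N\ge3$, apply (4) separately to three disjoint blocks of $\lfloor N/3\rfloor$ observations. This gives three fitted distributions at each entry $x$. Take a pair of them at the smallest Hellinger distance, and let $\tilde p_x$ be its first member. Neither estimator uses $\Pi$ or a penalty parameter.

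## 4. Theory

We begin with fixed designs.

**Theorem 1.** *For every fixed design, every $p^*$, every nonempty $\mathcal M\subseteq\mathcal S$ and every $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$
h_\mu^2(p^*,p^{\hat\Theta})\le 40\inf_{\Theta\in\mathcal M}h_\mu^2(p^*,p^\Theta)+C\,\frac{\gamma_\mu+\xi}{N}.
$$

When the model is correct, Theorem 1 replaces (1) by $\gamma_\mu/N$, in the same metric and with the same type of exponential tail. It needs no bound on the factors. It also applies when $LN\le\sqrt{n_1n_2n_3\gamma}$, where (1) is not positive and gives no usable rate.

Next, we consider prediction at new entries.

**Theorem 2.** *For every random design with $N\ge3$, every $p^*$, every nonempty $\mathcal M\subseteq\mathcal S$ and every $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$
h_\mu^2(p^*,\tilde p)\le C\left\{\inf_{\Theta\in\mathcal M}h_\mu^2(p^*,p^\Theta)+\frac{\gamma_\mu+\xi}{N}\right\}.
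$$

The array $\tilde p$ need not have the form (2). If $\Pi$ is known, any $\Theta\in\mathcal M$ that minimizes $h_\mu^2(\tilde p,p^\Theta)$ to within $1/N$ satisfies the same bound, by the triangle inequality. Moreover,

$$
\frac1N\sum_x\mu_x\{p_x(1)-q_x(1)\}^2\le 2h_\mu^2(p,q). \tag{5}
$$

For binary ratings and uniform $\Pi$, the left side is the squared loss of [18, Theorem 1]. Theorem 2 therefore bounds that loss with explicit dependence on the dimensions and without bounded factors.

These rates cannot be improved for any design.

**Theorem 3.** *For every fixed or random design, and all $n_1,n_2,n_3,R,N\ge1$ and $L\ge2$,*

$$
\inf_{\hat p}\ \sup_{\Theta\in\mathcal S}\ \mathbb E_\Theta\, h_\mu^2(p^\Theta,\hat p)\asymp\min\left(1,\frac{\gamma_\mu}{N}\right).
$$

*The infimum is over all estimators, which may depend on $\Pi$. The same holds for the binary model, both for $h_\mu^2$ and for the loss on the left of (5).*

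The lower bound uses large factors in general. However, Case 1 of its proof, applied to every user, needs only factors bounded by one. It gives the lower bound $c\min(1,n_1/N)$ under uniform sampling. Hence the rate $N^{-1/2}$ of [18, Theorem 1] cannot hold with a dimension-free constant.

The next result explains why we use (4) instead of the likelihood.

**Theorem 4.** *Consider the binary model with $R=4$, $n_1=n_2=5n$ and $n_3=1$, with every entry observed once. There is a sequence of true parameters $\Theta_0$, with all $|\theta_x|\le\log n$, for which the following holds with probability tending to one. Every parameter $\Theta$ of the binary model whose log-likelihood is within $n$ of the supremum satisfies*

$$
h_\mu^2(p^{\Theta_0},p^\Theta)\ge c\,\frac{\gamma_\mu\log N}{N}.
$$

Theorem 4 concerns the unconstrained, unpenalized likelihood. It makes no claim about the penalized estimator of [18] with bounded factors.

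Finally, the upper bounds extend to other decompositions.

**Corollary 1.** *Replace $\theta_x$ in (2) by arbitrary polynomials of degree at most six in $D_0$ real parameters. Then Theorems 1 and 2 hold with $D_0+L$ in place of $\gamma_\mu$.*

This includes low-rank matrices and the third-order CP, Tucker and pairwise interaction models. For their binary logistic versions, it removes the logarithm from the bound of [4].

## 5. Discussion

The difficulty of estimating TFD rating distributions is determined by the number of levels and the truncated degrees in (3). Large factors and nearly coincident cutoffs do not raise the risk above this order.

The results concern rating distributions rather than latent scores, since very different large scores can give almost identical distributions. They use the logistic link and a given rank, and we provide no efficient algorithm for (4). Other links, data-driven choice of the rank, and the best rate attainable in polynomial time are natural subjects for further work.

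## Appendix A: Proofs

### A.1. Auxiliary results

A *polynomial condition* on $\eta\in\mathbb R^D$ is an inequality $P(\eta)>0$, where $P$ has degree at most six. Constant polynomials are allowed. Independent uniform signs are denoted by $\sigma_t$. We use the following known results.

**(F1)** [9] Suppose that, for each point $z$, the statement $z\in A_\eta$ is a disjunction of at most six polynomial conditions on $\eta\in\mathbb R^D$. Then the class $\{A_\eta\}$ has VC dimension at most $CD$.

**(F2)** [10] Let $Q$ be a probability measure and $0<\delta\le1$. In a class of VC dimension at most $V$, where $V\ge1$, a subfamily with pairwise distances $Q(A\triangle A')\ge\delta$ has at most $(C/\delta)^V$ members.

**(F3)** (Dudley's bound; see [16].) Suppose that $\mathcal G\subset\mathbb R^M$ lies within distance $Cr$ of zero and, for each $\epsilon\in(0,1]$, is covered by $(C/\epsilon)^{CD}$ sets of diameter $C\epsilon r$. Then $\mathbb E\sup_{g\in\mathcal G}|\sum_t\sigma_tg_t|\le Cr\sqrt D$.

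**(F4)** (Talagrand's inequality [12].) Let the $Y_t$ be independent. Consider a countable family of $g=(g_t)$ with $|g_t|\le1$ and $\sum_t\mathbb Eg_t^2(Y_t)\le v$, and put $Z=\sup_g\sum_t\{g_t(Y_t)-\mathbb Eg_t(Y_t)\}$. For $z>0$, we have $Z\le2\mathbb EZ+C(\sqrt{vz}+z)$ with probability at least $1-e^{-z}$. Our families lie in finite-dimensional spaces, so countability is no restriction.

**(F5)** [2, Proposition 3] If $Y\sim p^*$ and $g=\psi(\sqrt{p/\bar p})$ for probability vectors $p^*,\bar p,p$, then

$$
\mathbb Eg(Y)\le4h^2(p^*,\bar p)-\tfrac38h^2(p^*,p),\qquad
\mathbb Eg^2(Y)\le3\sqrt2\,\{h^2(p^*,\bar p)+h^2(p^*,p)\}.
$$

**(F6)** [15, Theorem 2.1] Let $\mathcal C$ contain the empty set and have VC dimension at most $V$, where $V\ge1$. Suppose that a deterministic rule maps each sample of size $n$ to a member of $\mathcal C$ containing no sample point. Apply it to three independent i.i.d. samples from $Q$. With probability at least $1-e^{-\xi}$, the points lying in at least two of the outputs have $Q$-measure at most $C(V+\xi)/n$.

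The first lemma is the step that removes the logarithm. Its proof combines random subsampling with the random hyperplane identity used in [8].

**Lemma 1.** *Let $u_1,\dots,u_M:\mathbb R^D\to\mathbb R^5$ be polynomial maps of degree at most six, and put $w_t=\|u_t\|/\sqrt{1+\|u_t\|^2}$. Suppose that $\sum_tw_t^2\le r^2$ on a set $\mathcal H\subseteq\mathbb R^D$, where $r\ge1$. Let $0<\epsilon\le1$.*

*(a) The set $\mathcal H$ has a partition into at most $(C/\epsilon)^{CD}$ cells, on each of which $w=(w_t)$ varies by at most $2\epsilon r$ in Euclidean norm.*

*(b) Suppose that $|g_t|\le w_t$ on $\mathcal H$, and that each inequality $g_t>\tau$ is equivalent on $\mathcal H$ to a polynomial condition. Then (a) holds for $g=(g_t)$, with $6\epsilon r$ in place of $2\epsilon r$.*

*Proof.* (a) Let $J$ contain each $t\in[M]$ independently with probability $1/(4r^2)$. Let $Z_0\in\mathbb R$ and $Z_t\in\mathbb R^5$ be independent standard Gaussians, independent of $J$. By (F1), the events

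$$
A_\eta=\Big\{Z_0+\sum_{t\in J}\langle Z_t,u_t(\eta)\rangle>0\Big\}
$$

form a class of VC dimension at most $CD$.

Fix $\eta,\eta'\in\mathcal H$, and use primes for values at $\eta'$. Let $\varphi$ be the angle between $z=(1,(u_t)_{t\in J})$ and $z'=(1,(u'_t)_{t\in J})$. Given $J$, the event $A_\eta\triangle A_{\eta'}$ has probability $\varphi/\pi\ge\sin^2\varphi/\pi$. By Lagrange's identity and the bound $\|z\|^2\le\prod_{t\in J}(1+\|u_t\|^2)$,

$$
\sin^2\varphi\ge\frac{\sum_{t\in J}\|u_t-u_t'\|^2}{\|z\|^2\|z'\|^2}
\ge\sum_{t\in J}\|u_t-u_t'\|^2\prod_{s\in J}(1-w_s^2)(1-w_s'^2).
$$

Write $\|u_t\|=\tan a$ and $\|u'_t\|=\tan b$, with $a,b\in[0,\pi/2)$. Then

$$
\|u_t-u_t'\|^2(1-w_t^2)(1-w_t'^2)\ge\sin^2(a-b)\ge(\sin a-\sin b)^2=(w_t-w_t')^2.
$$

Consequently,

$$
\sin^2\varphi\ge\sum_{t\in J}(w_t-w_t')^2\Big\{1-\sum_{s\in J\setminus\{t\}}(w_s^2+w_s'^2)\Big\}.
$$

Taking expectations over $J$ gives $\mathbb P(A_\eta\triangle A_{\eta'})\ge\|w-w'\|^2/(8\pi r^2)$. By (F2), an $\epsilon r$-separated subset of $w(\mathcal H)$ has at most $(C/\epsilon)^{CD}$ points. A maximal such subset yields the partition.

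(b) Fix a cell from (a), and let $w^0$ be the value of $w$ at one of its points. Let $\tilde g_t$ be $g_t$ clipped to $[-w_t^0,w_t^0]$. On the cell, $\|g-\tilde g\|\le\|w-w^0\|\le2\epsilon r$. This suffices if $w^0=0$.

Otherwise, draw $t$ with probability $(w_t^0)^2/\|w^0\|^2$, and then draw $\tau$ uniformly from $[-w_t^0,w_t^0]$. The sets $B_\eta=\{(t,\tau):g_t(\eta)>\tau\}$ have VC dimension at most $CD$, and

$$
\mathbb P(B_\eta\triangle B_{\eta'})=\frac{\sum_tw_t^0|\tilde g_t-\tilde g_t'|}{2\|w^0\|^2}\ge\frac{\|\tilde g-\tilde g'\|^2}{4r^2}.
$$

By (F2), the cell splits into at most $(C/\epsilon)^{CD}$ parts on which $\tilde g$ varies by at most $2\epsilon r$. On each part, $g$ varies by at most $6\epsilon r$. ∎

We next introduce coordinates adapted to the design. Call a vertex *rich* if $d_v\ge R$, and *poor* otherwise. Call an edge *lost* if it has a poor endpoint and $\mu_e<1$. Let $\mathcal I_0$ be the set of entries with no lost edge. Then

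$$
\sum_{x\notin\mathcal I_0}\mu_x\le\sum_{v\text{ poor}}d_v\le\gamma_\mu. \tag{6}
$$

In a fixed design, every observed entry belongs to $\mathcal I_0$.

Put $\kappa_l=1-e^{\alpha_{l-1}-\alpha_l}$, so that $\kappa_1=\kappa_L=1$. Let the vector $\eta=\eta(\Theta)\in\mathbb R^D$ list:

- the factors of all rich vertices;
- the inner product of the two endpoint factors, for each edge with a poor endpoint and $\mu_e\ge1$;
- the numbers $\alpha_l$ and $e^{\pm\alpha_l/2}$ for $l\in[L-1]$, and $\log\kappa_l$ and $\kappa_l^{\pm1/2}$ for $l\in[L]$.

A poor vertex $v$ has at most $d_v$ edges with $\mu_e\ge1$, so $D\le6\gamma_\mu$. For $x\in\mathcal I_0$, the score $\theta_x$ is a polynomial in $\eta$ of degree at most two.

For the next two lemmas, fix $\bar\Theta\in\mathcal S$ and $x\in\mathcal I_0$. Write $p=p_x^\Theta$, $s_l=\alpha_l-\theta_x$, $F_l=f(s_l)$ and $G_l=1-F_l$. Bars denote values at $\bar\Theta$, which are treated as constants. Direct calculation gives

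$$
p(l)=\kappa_lF_lG_{l-1}. \tag{7}
$$

**Lemma 2.** *Let $g_l=\psi(\sqrt{p(l)/\bar p(l)})$. For each level $l$, there are a polynomial map $u_l(\eta)\in\mathbb R^5$ of degree at most six and functions $g_{l1},\dots,g_{l4}$ of $\eta(\Theta)$, vanishing at $\bar\Theta$, with the following properties. Put $w_l=\|u_l\|/\sqrt{1+\|u_l\|^2}$.*

*(a) $|g_l(\Theta)-g_l(\Theta')|\le2\sum_{\nu=1}^4|g_{l\nu}(\Theta)-g_{l\nu}(\Theta')|$.*

*(b) $|g_{l\nu}|\le Cw_l$, and each inequality $g_{l\nu}>\tau$ is a polynomial condition on $\eta(\Theta)$.*

*(c) If $Y,Y'$ are independent with any common distribution $p^*$, then*

$$
\mathbb E\big[1\{Y\ne Y'\}\,w_Y^2\big]\le C\{h^2(p^*,\bar p)+h^2(p^*,p)\}.
$$

*Proof.* Define the unit vector $z_l=(\sqrt{F_l},\sqrt{G_l})\otimes(\sqrt{G_{l-1}},\sqrt{F_{l-1}})\in\mathbb R^4$. By (7),

$$
\varrho_l:=\sqrt{\bar p(l)/p(l)}\;z_l=\sqrt{\bar p(l)/\kappa_l}\;(1,e^{-s_l/2})\otimes(1,e^{s_{l-1}/2}). \tag{8}
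$$

Then $g_l=2/(1+\|\varrho_l\|)-1$. Set $g_{l\nu}=(1+\varrho_{l\nu})^{-1}-(1+\bar\varrho_{l\nu})^{-1}$.

On the nonnegative orthant, the $\nu$th partial derivative of $2/(1+\|\varrho\|)$ has absolute value at most $2/(1+\varrho_\nu)^2$. Changing one coordinate at a time proves (a). Each $\varrho_{l\nu}$ is either identically zero or the exponential of a polynomial in $\eta$ of degree at most two. This proves the second claim in (b).

Choose $m\in[L-1]$ to maximize $\min(\bar F_m,\bar G_m)$. Call the maximum $\omega$, and put $\delta=s_m-\bar s_m$. Define $\varrho_l^\circ$ by the last expression in (8), with each $s_{l'}$ replaced by

$$
s_{l'}-\delta=\bar s_m+\alpha_{l'}-\alpha_m.
$$

Its coordinates are constant multiples of monomials in $\eta$ of degree at most five. Take $u_l=(\delta,\varrho_l^\circ-\bar\varrho_l)$.

Corresponding coordinates of $\varrho_l$ and $\varrho_l^\circ$ differ by a factor $1$ or $e^{\pm\delta/2}$, and $\|\bar\varrho_l\|=1$. For $|\delta|\le1$, it follows that $\|\varrho_l-\bar\varrho_l\|\le2\|\varrho_l^\circ-\bar\varrho_l\|+|\delta|$. The same holds with $\varrho_l$ and $\varrho_l^\circ$ exchanged. Hence, for all $\delta$,

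$$
w_l\asymp\min\{1,\ |\delta|+\|\varrho_l-\bar\varrho_l\|\}. \tag{9}
$$

Since $|g_{l\nu}|\le\min(1,\|\varrho_l-\bar\varrho_l\|)$, this completes (b).

We prove (c) first for $p^*=\bar p$, writing $h=h(\bar p,p)$. A median level of $\bar p$ has mass at least $1-2\omega$, so $\mathbb P(Y\ne Y')\le4\omega$. Suppose that $\omega=\bar F_m$, the other case being symmetric. Then $\bar s_m\le0$. Since $(\log f)'(s)=f(-s)\ge1/4$ for $s\le1$, we have $|\log(F_m/\bar F_m)|\ge\min(1,|\delta|)/4$. Therefore

$$
2h^2\ge\big(\sqrt{F_m}-\sqrt{\bar F_m}\big)^2\ge c\,\omega\min(1,\delta^2). \tag{10}
$$

Merging levels does not increase Hellinger distance, so $\|z_l-\bar z_l\|\le2\sqrt2\,h$. Also, $\min(1,|y^{-1}-1|)\le2|y-1|$ for $y>0$. Thus

$$
\min(1,\|\varrho_l-\bar\varrho_l\|)\le2\big|\sqrt{p(l)/\bar p(l)}-1\big|+2\sqrt2\,h.
$$

Squaring and averaging gives $\sum_l\bar p(l)\min(1,\|\varrho_l-\bar\varrho_l\|^2)\le32h^2$. Together with (9) and (10), this proves (c) for $p^*=\bar p$.

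For general $p^*$, apply the pointwise inequality $P\le2\bar P+2(\sqrt P-\sqrt{\bar P})^2$ to $P=p^*\otimes p^*$ and $\bar P=\bar p\otimes\bar p$. Since $w_l\le1$, the expectation in (c) is at most $Ch^2(\bar p,p)+8h^2(p^*,\bar p)$. The triangle inequality completes the proof. ∎

**Lemma 3.** *There is a function $\Delta_x(\Theta)\in[0,1]$ such that $\Delta_x(\Theta)\asymp h^2(\bar p,p)$, and each inequality $\Delta_x(\Theta)>\tau$ is a disjunction of at most six polynomial conditions on $\eta(\Theta)$.*

*Proof.* Among $l\in\{0,\dots,L\}$, let $m$ be the largest with $\bar s_l\le1$, and let $m'$ be the smallest with $\bar s_l\ge-1$. Let $W^-$ and $W^+$ be the sums of $(\sqrt{p(l)}-\sqrt{\bar p(l)})^2$ over $l\le m$ and over $l>m'$, respectively.

These two ranges cover all levels unless $m'=m+1$. In that case only $m'$ is omitted, and $\bar p(m')\ge f(1)-f(-1)$. Since $p(m')=1-F_m-G_{m'}$, the omitted term is at most

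$$
C\big(|F_m-\bar F_m|+|G_{m'}-\bar G_{m'}|\big)^2\le C(W^-+W^+).
$$

Thus $h^2(\bar p,p)\asymp W^-+W^+$ in all cases.

If $m=0$, put $\Delta^-=0$. Otherwise, let $q=(\kappa_l^{1/2}e^{(\alpha_l-\alpha_m)/2})_{1\le l\le m}$, which is a nonnegative unit vector, and put

$$
\Delta^-=\max\left\{\big(\sqrt{F_m}-\sqrt{\bar F_m}\big)^2,\ \bar F_m\|q-\bar q\|^2\right\}\le2.
$$

We claim that $\Delta^-\asymp W^-$. If $s_m>2$, both quantities lie between $(\sqrt{f(2)}-\sqrt{f(1)})^2$ and $2$.

Suppose that $s_m\le2$. For $l\le m$, put $o_l=e^{s_l}-e^{s_{l-1}}$, and let $U=\sum_{l\le m}(\sqrt{o_l}-\sqrt{\bar o_l})^2$. We have

$$
p(l)=o_lG_lG_{l-1},\qquad G_l=1-\sum_{l'\le l}p(l')=\Big(1+\sum_{l'\le l}o_{l'}\Big)^{-1}.
$$

The sums $\sum_{l\le m}o_l$ and $\sum_{l\le m}\bar o_l$ are at most $e^2$. The two expressions for $G_l$ and the Cauchy–Schwarz inequality therefore give

$$
\max_{l\le m}|G_l-\bar G_l|\le C\min(\sqrt{W^-},\sqrt U).
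$$

All these $G_l$ and $\bar G_l$ lie in $[f(-2),1]$. So the multipliers $(G_lG_{l-1})^{\pm1/2}$ are bounded, and they differ from their barred versions by at most $C\min(\sqrt{W^-},\sqrt U)$. The triangle inequality now gives $W^-\asymp U$.

Put $\lambda=e^{s_m/2}$. Then $\sqrt U=\|\lambda q-\bar\lambda\bar q\|$, and

$$
\sqrt U\le|\lambda-\bar\lambda|+\bar\lambda\|q-\bar q\|\le3\sqrt U.
$$

The map $\lambda\mapsto\lambda/\sqrt{1+\lambda^2}=\sqrt{F_m}$ vanishes at zero and is bi-Lipschitz on $[0,e]$. Hence $U\asymp\Delta^-$, which proves the claim.

The first term in $\Delta^-$ exceeds a given threshold exactly when $s_m$ lies outside a closed interval. The second term is a polynomial in $\eta$ of degree at most six. So $\Delta^->\tau$ is a disjunction of three polynomial conditions.

Reversing the levels replaces $(\theta_x,\alpha_l)$ by $(-\theta_x,-\alpha_{L-l})$. It yields $\Delta^+\asymp W^+$ with the same properties. Take $\Delta_x=\max(\Delta^-,\Delta^+)/2$. ∎

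### A.2. Proof of Theorem 1

Put $H(\Theta)=Nh_\mu^2(p^*,p^\Theta)$. Fix $\bar\Theta\in\mathcal M$, and define

$$
\beta=H(\bar\Theta),\qquad Z(\Theta)=T(\bar\Theta,\Theta)-\mathbb ET(\bar\Theta,\Theta),\qquad
\mathcal B(\zeta)=\{\Theta\in\mathcal S:\beta+H(\Theta)\le\zeta\}.
$$

Empty sets $\mathcal B(\zeta)$ are ignored below. Write $g_t(l)$ and $w_t(l)$ for the functions of Lemma 2 at the entry $x_t$.

First, we bound the local supremum of $Z$. Let $(Y_t')$ be an independent copy of the ratings, and put $I_t=1\{Y_t\ne Y_t'\}$. The difference $g_t(Y_t)-g_t(Y_t')$ vanishes when $I_t=0$, so symmetrization gives

$$
\mathbb E\sup_{\mathcal B(\zeta)}Z\le2\,\mathbb E\sup_{\mathcal B(\zeta)}\Big|\sum_t\sigma_tI_tg_t(Y_t)\Big|.
$$

Let $\hat r^2=\max\{1,\sup_{\mathcal B(\zeta)}\sum_tI_tw_t^2(Y_t)\}\le N$. Condition on $Y$ and $Y'$. Apply Lemma 1 to the indices with $I_t=1$, with $\mathcal H=\eta(\mathcal B(\zeta))$ and $r=\hat r$.

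By Lemma 2(b), Lemma 1(b) applies to each of the four component functions after division by a constant. By Lemma 2(a), the vector $(I_tg_t(Y_t))_t$ varies by at most $C\epsilon\hat r$ on each cell of the common refinement of the four partitions. Its norm is at most $C\hat r$. Lemma 1(a) gives the same conclusions for $(I_tw_t^2(Y_t))_t$, because $0\le w_t\le1$. By (F3),

$$
\mathbb E_\sigma\sup_{\mathcal B(\zeta)}\Big|\sum_t\sigma_tI_tg_t(Y_t)\Big|
+\mathbb E_\sigma\sup_{\mathcal B(\zeta)}\Big|\sum_t\sigma_tI_tw_t^2(Y_t)\Big|\le C\sqrt{\gamma_\mu}\,\hat r.
$$

Lemma 2(c) shows that $\sum_t\mathbb E I_tw_t^2(Y_t)\le C\zeta$ on $\mathcal B(\zeta)$. Symmetrizing over the independent pairs $(Y_t,Y_t')$ therefore gives

$$
\mathbb E\hat r^2\le1+C\zeta+C\sqrt{\gamma_\mu}\,\mathbb E\hat r.
$$

Hence $\mathbb E\hat r\le C\sqrt{\zeta+\gamma_\mu}$, and

$$
\mathbb E\sup_{\mathcal B(\zeta)}Z\le C\sqrt{\gamma_\mu(\zeta+\gamma_\mu)}. \tag{11}
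$$

Second, we make the bound uniform in $\zeta$. For $j\ge0$, let $\zeta_j=2^jK(\gamma_\mu+\xi)$, where $K\ge1$. Apply (F4) on $\mathcal B(\zeta_j)$ with $z=2^j(1+\xi)$, using (11) and the second moment bound in (F5). The failure probabilities sum to less than $e^{-\xi}$. Outside these events, for a sufficiently large universal $K$,

$$
\sup_{\mathcal B(\zeta_j)}Z\le C\zeta_j/\sqrt K\le\zeta_j/16\qquad\text{for all }j.
$$

For any $\Theta$, the first $j$ with $\Theta\in\mathcal B(\zeta_j)$ satisfies $\zeta_j\le\zeta_0+2\beta+2H(\Theta)$. Adding the mean bound in (F5), we obtain, with probability at least $1-e^{-\xi}$,

$$
T(\bar\Theta,\Theta)\le5\beta-\tfrac14H(\Theta)+\tfrac1{16}\zeta_0\qquad\text{for all }\Theta\in\mathcal S. \tag{12}
$$

Finally, antisymmetry, (4) and (12) give

$$
\tfrac14H(\hat\Theta)-5\beta-\tfrac1{16}\zeta_0\le T(\hat\Theta,\bar\Theta)\le\sup_{\Theta\in\mathcal M}T(\bar\Theta,\Theta)+1\le5\beta+\tfrac1{16}\zeta_0+1.
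$$

Thus $H(\hat\Theta)\le40\beta+\zeta_0/2+4$. Choosing $\bar\Theta$ with $\beta\le\inf_{\mathcal M}H+1$ proves the theorem. ∎

### A.3. Proofs of Theorem 2 and Corollary 1

Choose $\bar\Theta\in\mathcal M$ so that $\beta=Nh_\mu^2(p^*,p^{\bar\Theta})$ is within one of its infimum, and write $\bar p=p^{\bar\Theta}$. For the analysis only, attach an independent uniform variable $\tau_t\in[0,1]$ to each observation. With $\Delta_x$ from Lemma 3, define

$$
A_\Theta=\{(x,y,\tau):x\in\mathcal I_0,\ \tau<\Delta_x(\Theta)\}.
$$

By (F1), these sets have VC dimension at most $C\gamma_\mu$.

By Chernoff's bound, a sum of independent $[0,1]$-valued variables is at most twice its mean plus $\xi$, except with probability $e^{-\xi}$. Consider one block $J$, with estimator $\hat\Theta_J$. By (6), except with probability $2e^{-\xi}$,

$$
\#\{t\in J:x_t\notin\mathcal I_0\}\le2\gamma_\mu+\xi,\qquad
\sum_{t\in J}h^2(p^*_{x_t},\bar p_{x_t})\le2\beta+\xi.
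$$

We now bound the quantity (3) for the realized design of this block. A rich vertex contributes at most $R$. A poor vertex $v$ contributes at most $d_v$ plus the number of observed lost edges at $v$. Each observation outside $\mathcal I_0$ has at most two lost edges, so the total is at most $\gamma_\mu+4(2\gamma_\mu+\xi)$.

Apply Theorem 1 conditionally on this design, and use the triangle inequality. Except with a further probability $e^{-\xi}$,

$$
\sum_{t\in J}h^2\big(\bar p_{x_t},p_{x_t}^{\hat\Theta_J}\big)\le C(\beta+\gamma_\mu+\xi).
$$

The estimator does not depend on the $\tau_t$. Lemma 3 and Chernoff's bound, applied conditionally on the data, therefore show the following. Except with total probability $4e^{-\xi}$, the set $A_{\hat\Theta_J}$ contains at most

$$
K=\lceil C(\beta+\gamma_\mu+\xi)\rceil
$$

of the block's points $(x_t,Y_t,\tau_t)$. We take $C$ large enough that $K$ also bounds the VC dimension of $\{A_\Theta\}$.

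Let $\mathcal C$ consist of the empty set and all sets obtained by deleting at most $K$ points from some $A_\Theta$. By Sauer's lemma, it has at most $(10e)^{2K}+1<2^{10K}$ traces on any $10K$ points. Its VC dimension is thus less than $10K$.

Consider the rule that returns $A_{\hat\Theta_J}$ with the block's points deleted if at most $K$ deletions are needed, and returns the empty set otherwise. This rule satisfies the hypothesis of (F6). Finite sets have probability zero, because $\tau$ is continuous. Hence, except with probability $13e^{-\xi}$, the points lying in at least two of the three sets $A_{\hat\Theta_J}$ have measure

$$
\sum_{x\in\mathcal I_0}\Pi(x)\operatorname*{median}_J\Delta_x(\hat\Theta_J)\le CK/N. \tag{13}
$$

Suppose that two of the three fitted distributions at $x$ lie within Hellinger distance $\delta$ of $\bar p_x$. A closest pair then has distance at most $2\delta$ and contains one of those two. Thus $h(\tilde p_x,\bar p_x)\le3\delta$.

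By Lemma 3, (13) and (6), we conclude that $h_\mu^2(\tilde p,\bar p)\le CK/N$. Theorem 2 follows from the triangle inequality after replacing $\xi$ by $\xi+3$.

For Corollary 1, take $\mathcal I_0=\mathcal I$, and let $\eta$ list the $D_0$ parameters and the same functions of the cutoffs. All polynomials in Lemmas 2 and 3 still have degree at most six. Both proofs then apply with $D_0+L$ in place of $\gamma_\mu$, for every realized design. ∎

### A.4. Proof of Theorem 3

The upper bounds follow by integrating Theorems 1 and 2 and using $h_\mu^2\le1$ and (5). The case $N<3$ is trivial because $\gamma_\mu\ge2$.

The sample space is finite, so the risk of a given estimator is continuous in the true array. For the lower bounds, we may therefore use limits of arrays in the model.

We use Assouad's argument. For either loss, $N$ times the loss is a squared Euclidean distance, with coordinates $\sqrt{\mu_xp_x(l)/2}$ or $\sqrt{\mu_x}\,p_x(1)$. Consider arrays indexed by sign vectors, and assign disjoint blocks of coordinates to the signs. Suppose that reversing the $\nu$th sign always changes the array by $Nh_\mu^2\le1/2$, and moves the $\nu$th block by squared distance at least $\lambda_\nu$. Call these two quantities the *cost* and the *separation*.

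Under either type of design, the data laws of neighboring arrays then have Hellinger affinity at least $1/2$. Their pointwise minimum has mass at least $1/8$. Averaging over neighboring pairs gives

$$
N\times\text{maximal risk}\ \ge\ \frac1{32}\sum_\nu\lambda_\nu. \tag{14}
$$

First, we treat the vertex terms, using the binary model and the loss in (5). For $L>2$, this model is a limit of (2) as $\alpha_2,\dots,\alpha_{L-1}\to\infty$. For $0<t\le2$,

$$
h^2\big(\mathrm{Ber}\,f(t),\mathrm{Ber}\,f(-t)\big)=1-\frac1{\cosh(t/2)}\le\frac{t^2}8,\qquad \{f(t)-f(-t)\}^2\ge ct^2. \tag{15}
$$

Set $\boldsymbol c_k=0$ and $\boldsymbol b_j=(1,j,\dots,j^{R-1})$. Then $\theta_{ijk}=P_i(j)$, where each user has a freely chosen polynomial $P_i$ of degree less than $R$.

Fix a user $i$ with $r=\min(R,d_i)>0$. Call item $j$ *heavy* if the edge weight satisfies $\mu_{ij}>1/4$, and *light* otherwise. Put $m=\lfloor r/2\rfloor$. We construct signs for this user with total separation at least $cr$.

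*Case 1: $r<2$.* Put $M=\sum_j\mu_{ij}\ge r$, and let $P_i$ be the constant $\sigma\min(1,M^{-1/2})$. By (15), the cost is at most $1/8$ and the separation is at least $c\min(1,M)\ge cr/2$.

*Case 2: $r\ge2$, with at least $m$ heavy items.* Choose heavy items $j_1,\dots,j_m$. Let $Q_\sigma$ be the polynomial of degree less than $m$ with $Q_\sigma(j_\nu)=\sigma_\nu\mu_{ij_\nu}^{-1/2}$. Take

$$
P_i(z)=Q_\sigma(z)+\Lambda\prod_{\nu=1}^m(z-j_\nu),\qquad\Lambda\to\infty.
$$

The degree is $m<R$. In the limit, the ratings of all other items are deterministic and do not depend on $\sigma$. By (15), each of the $m$ signs has cost at most $1/8$ and separation at least $c$.

*Case 3: $r\ge2$, with fewer than $m$ heavy items.* The light items have total weight at least $r-m\ge m$. Scanning them in increasing order, form $m$ consecutive groups, each of weight between $1/4$ and $1/2$. By placing roots between groups, choose $Q_\sigma$ of degree at most $m$ that has sign $\sigma_\nu$ on group $\nu$ and is positive on the remaining light items. Take

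$$
P_i(z)=\Lambda\,Q_\sigma(z)\prod_{j\text{ heavy}}(z-j),\qquad\Lambda\to\infty.
$$

The degree is at most $2m-1<R$. Heavy items have rating probability $1/2$ for every $\sigma$. Light items have deterministic ratings in the limit, and reversing $\sigma_\nu$ reverses exactly those in group $\nu$. Each sign has cost at most $1/2$ and separation at least $1/4$.

Combining the signs of all users in (14) gives the lower bound $c\sum_i\min(R,d_i)$. Contexts are handled in the same way with $\boldsymbol a_i=0$.

For items, take $\boldsymbol c_k=0$ and $\boldsymbol a_i=(1,i,\dots,i^{R-1})$, and let $\boldsymbol b_j$ hold the polynomial coefficients. This gives the same bound with the part of $d_j$ that comes from user edges. Exchanging users and contexts gives the other part. Since $\min(R,\cdot)$ is subadditive, averaging the four bounds yields

$$
N\times\text{maximal risk}\ \ge\ c\sum_v\min(R,d_v). \tag{16}
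$$

By (5), this also holds for the Hellinger loss. The sum in (16) is at least $\sum_i\min(1,\sum_j\mu_{ij})\ge1$, so the binary statements follow.

Second, we treat the term $L$. With all factors zero, any distribution on $[L]$, common to all entries, is a limit of the model. Let $M=\min(\lfloor L/2\rfloor,N)$ and $\epsilon^2=M/(2N)$. Give levels $2\nu-1$ and $2\nu$ the probabilities $(1\pm\sigma_\nu\epsilon)/(2M)$, for $\nu\in[M]$. For the Hellinger loss, each sign has cost and separation

$$
\frac NM\big(1-\sqrt{1-\epsilon^2}\big)\in[1/4,1/2].
$$

Thus (14) gives the lower bound $c\min(L,N)$. Combining this with (16) completes the proof. ∎

### A.5. Proof of Theorem 4

Here $N=25n^2$ and $\gamma_\mu\asymp n$, and the score matrix $\theta$ ranges over all matrices of rank at most four. Code the ratings as zero and one, with $f(\theta_{ij})$ the probability of a one. Let $n$ be large, and put $\ell=\log n$ and $\delta^2=\ell/(4n)$.

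Split the rows and the columns into blocks $0,\dots,4$ of size $n$. Let the true matrix $\theta^0$ be constant on pairs of blocks, with values

$$
\begin{pmatrix}-\ell&1&0\\ 1&-1/\ell&0\\ 0&0&\delta I_3\end{pmatrix}.
$$

It has rank four. Call block $(0,0)$ the *corner*. There, a one has probability $1/(n+1)$. Let $\Lambda(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta^0$.

First, we construct a matrix with a large likelihood. As in the Vandermonde construction of [5], we use polynomials to fit rare observations. Replace $\delta$ by zero, which leaves rank one. In each row of the corner that has exactly one rating equal to one, say in column $j_i$, add $2\ell\{1-(j-j_i)^2\}$ to the corner entries. The added matrix has rank at most three.

Each such row gains at least $\ell$ in log-likelihood. Rows qualify independently with probability tending to $e^{-1}$, so at least $n/3$ qualify with probability tending to one. The loss from replacing $\delta$ by zero has mean at most $3n^2\delta^2/8=3n\ell/32$ and variance $O(n\ell)$. Hence, with probability tending to one,

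$$
\sup_\theta\Lambda(\theta)\ge n\ell/5. \tag{17}
$$

Second, we bound the likelihood near the truth. The following events also have probability tending to one.

- The corner has at most $2n$ ones, and the squares of its row and column counts sum to at most $Cn$. This follows from Chebyshev's inequality.
- Outside the corner, the terms $g=\psi(\sqrt{p^\Theta/p^{\Theta_0}})$ at the observed ratings sum to at most $Cn$, for all $\Theta$. This is (12) for that design, with $\bar\Theta=\Theta_0$ and $\xi=n$.

Work on these events. Let $\theta$ have rank at most four and satisfy $Nh_\mu^2(p^{\Theta_0},p^\Theta)\le\epsilon n\ell$, where $\epsilon$ is a small constant.

Outside the corner, both true probabilities are at least $1/4$. At each such entry, $g\le1/3$ and $g^2\le8h^2$, and the log-likelihood ratio is $4\operatorname{artanh}g\le4g+Cg^2$. These entries contribute at most $Cn+C\epsilon n\ell$ to $\Lambda(\theta)$.

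Call an entry outside the corner *bad* if $|\theta_{ij}-\theta^0_{ij}|>\delta/8$. Each bad entry has $h^2\ge c\delta^2$, so there are at most $C\epsilon n^2$ of them. Choose one row and one column uniformly from each of the blocks $1,\dots,4$. For small $\epsilon$, Markov's inequality gives a choice whose $4\times4$ submatrix $M$ has no bad entry, and whose eight lines contain at most $C\epsilon n$ bad entries.

Let $M_0=\operatorname{diag}(-1/\ell,\delta,\delta,\delta)$. In operator norm, $\|M-M_0\|\le\delta/2$. Since $\delta\le1/\ell$, we have $\|M^{-1}\|\le2/\delta$. It follows that $M^{-1}M_0$ and $M_0M^{-1}$ have norm at most two. With $\boldsymbol e_1$ the first basis vector, $\|M^{-1}\boldsymbol e_1\|$ and $\|\boldsymbol e_1^\top M^{-1}\|$ are therefore at most $2\ell$.

Call a row or column of the corner *good* if it meets the chosen lines in no bad entry. All but $C\epsilon n$ are good. Because $\theta$ has rank at most four and $M$ is invertible, a good row $i$ and a good column $j$ satisfy

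$$
\theta_{ij}=(\boldsymbol e_1+u_i)^\top M^{-1}(\boldsymbol e_1+v_j),\qquad \|u_i\|,\|v_j\|\le\delta/4.
$$

Thus $|\theta_{ij}-\boldsymbol e_1^\top M^{-1}\boldsymbol e_1|\le\ell\delta+\delta/8\le1/2$. All scores in the good rectangle lie in one interval $[t,t+1]$.

This rectangle has $n'\ge n^2/2$ entries, of which $k\le2n$ are ones. With the convention $0\log0=0$, its log-likelihood is at most

$$
k(t+1)-n'\log(1+e^t)\le k+k\log(k/n')\le k+k\log(4/n).
$$

The rest of the corner has nonpositive log-likelihood. By the Cauchy–Schwarz inequality, it contains $k'\le C\sqrt\epsilon\,n$ ones. The true log-likelihood of the whole corner is at least $-(k+k')\log(n+1)-n$. Combining these bounds gives

$$
\Lambda(\theta)\le Cn+C\sqrt\epsilon\,n\ell.
$$

For a small universal $\epsilon$ and all large $n$, the right side is less than $n\ell/5-n$. By (17), every matrix whose log-likelihood is within $n$ of the supremum has $Nh_\mu^2>\epsilon n\ell\ge c\gamma_\mu\log N$. ∎
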